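# UNDECIDABLE EXACTNESS OF GLOBAL OPTIMALITY CONDITIONS FOR CLASSES OF MINIMIZATION PROBLEMS WITH MIXED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm can identify the classes of quadratic problems with mixed variables on which the sufficient global optimality condition of Jeyakumar, Srisatkunarajah and Huy is also necessary. Each class is described by one square matrix $A$, which couples vector variables along an arbitrary network, weakly enough that the bounds on these vectors are inactive. For rational $A$, either a multiplier form of the condition characterizes global optimality and the class is solvable in polynomial time, or verifying global optimality is coNP-complete. Our main theorem determines all possible shapes of the region of exactness: in rational affine families $A(t)$, $t\in[0,1]^p$, these regions are precisely the effectively closed sets. Thus exactness is undecidable in a fixed dimension, and it can set in at a noncomputable threshold. For scalar variables and unrestricted linear terms we prove that, unless P = NP, it is undecidable whether the problems generated by a given $C^2$ piecewise polynomial function admit a fully polynomial additive approximation scheme.

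**Keywords.** Global optimality conditions, mixed variables, quadratic minimization, minimizing underestimators, computational complexity, undecidability.

**Mathematics Subject Classification.** 90C26, 90C46, 90C60, 03D35.

## 1. INTRODUCTION

The subject of this paper is the model problem

$$
(MP)\qquad \min f(x)\quad\text{s.t.}\quad x_i\in[u_i,v_i],\ i\in I,\qquad x_i\in\{u_i,v_i\},\ i\in J,
$$

where $I$ and $J$ partition the indices and $f$ is of class $C^2$. It includes the maximum cut problem. Conditions for global optimality that are necessary, sufficient and efficiently verifiable can therefore be expected only on special classes of problems, and one would like to know which classes these are.

Extending work of Beck and Teboulle [4], Jeyakumar, Srisatkunarajah and Huy [9] gave a necessary condition and a sufficient condition for $(MP)$. They obtained a characterization of global optimality when $f$ is a diagonal quadratic. Other tractable classes are defined by sign patterns [2,11,16] or, most recently, by sparsity [8,10]. For polynomial data, such hypotheses can be tested by an algorithm. So can convexity [19], although that test is NP-hard [1]. For variables with finitely many values, Thapper and Živný [20] classified all finite families of rational-valued cost functions as tractable or NP-hard, and proved that their criterion is decidable. The corresponding study for continuous variables was begun in [6].

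We prove that for mixed variables no decidable criterion exists. To a square matrix $A$ we attach a class $\mathcal P(A)$ of quadratic problems on networks, in which the bounds on the network variables are inactive. One property of $A$ governs this class. It determines whether the sufficient condition of [9] is necessary for the homogeneous problems, whether a multiplier form of it is necessary for all the problems, and whether sum-of-squares certificates of bounded degree exist for the homogeneous problems. It also separates polynomial solvability from NP-hardness. We then show that, within rational affine families of matrices, the region where this property holds can be *any* effectively closed subset of the parameter cube. In particular, no finite system of polynomial, eigenvalue or linear matrix inequalities in $A$ describes it.

A second construction needs neither vector variables nor inactive bounds. It gives undecidability of approximate tractability, assuming P ≠ NP, for smooth piecewise polynomial functions of scalar variables. We do not settle the case of polynomial functions of scalar variables. All our undecidability statements concern classes of problems, not individual problems.

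Several tools are borrowed: minimum cuts [16], the expansion of an inverse matrix over walks [14], the encoding of Diophantine equations by matrix products [17], and Conway's iterations [7]. Related undecidability results are known for the boundedness of matrix products [5] and for quantum phase diagrams [3]. We have not found such a result in the literature on global optimality conditions.

Section 2 characterizes the matrices $A$ for which the optimality conditions are exact. Section 3 proves the main theorem and its consequences. Section 4 treats scalar variables.

## 2. NECESSARY AND SUFFICIENT GLOBAL CONDITIONS

We first fix notation. We write $e_1$ for the first coordinate vector, $\mathrm{Id}$ for the identity matrix and $\otimes$ for the Kronecker product. The largest absolute row sum of a matrix is denoted by $\|\cdot\|_\infty$. In Sections 2 and 3 all bounds are $u_i=-1$, $v_i=1$.

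Let $f$ be quadratic, let $\bar x$ be feasible, and put $\lambda_i=-\bar x_i(\nabla f(\bar x))_i$. The sufficient condition of [9, Theorem 3.1] then reads

$$
[SC]\qquad (\nabla f(\bar x))_i=0\ \text{ if }|\bar x_i|<1,\qquad \lambda_i\ge0\ \ (i\in I),\qquad \nabla^2f+\operatorname{diag}(\lambda)\succeq0 .
$$

When it holds, direct expansion gives

$$
f(x)-f(\bar x)=\tfrac12(x-\bar x)^T\big(\nabla^2f+\operatorname{diag}(\lambda)\big)(x-\bar x)+\tfrac12\sum_i\lambda_i(1-x_i^2). \tag{1}
$$

**Definition 2.1** (The Class $\mathcal P(A)$). Let $A\in\mathbb R^{d\times d}$. A problem of $\mathcal P(A)$ is specified by entrywise nonnegative matrices $W\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{n\times m}$, and by vectors $b\in\mathbb R^{nd}$ and $c\in\mathbb R^m$, where $n$ and $m$ are arbitrary. Put

$$
T=W\otimes A+W^T\otimes A^T,\qquad B=V\otimes e_1 .
$$

We require $\|T\|_\infty\le\frac12$, $\|V\|_\infty\le\frac18$ and $\|b\|_\infty\le\frac18$. The problem is to minimize

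$$
f(s,y)=\tfrac12y^T(\mathrm{Id}-T)y-y^T(Bs+b)-c^Ts
$$

over $x=(s,y)$, where $y\in[-1,1]^{nd}$ and each $s_k$ is restricted either to $[-1,1]$ or to $\{-1,1\}$. It is *homogeneous* if $b=0$ and $c=0$.

Thus each node $i$ of a network carries a vector $y_i\in\mathbb R^d$, and each arc contributes $-W_{ij}y_i^TAy_j$. The decision variables $s_k$ act on the first coordinates of the nodes.

For these problems we also use a multiplier form of $[SC]$.

$[MC]$ There are numbers $\mu_{kl}\ge0$, $k\ne l$, such that $\mu_{kl}(1+\bar s_k)(1-\bar s_l)=0$ and the function
$$\ell(s,y)=f(s,y)-\sum_{k\ne l}\mu_{kl}(1+s_k)(1-s_l)$$
satisfies $[SC]$ at $\bar x=(\bar s,\bar y)$.

This condition is always sufficient for global optimality, since $\ell$ is then a minimizing quadratic underestimator of $f$ in the sense of [9].

A *word* $\omega(A)$ is a finite product in which every factor is $A$ or $A^T$. The empty product is $\mathrm{Id}$. We call $A$ *word-positive* if $e_1^T\omega(A)e_1\ge0$ for every word.

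**Theorem 2.1.** *For a real square matrix $A$, the following are equivalent.*

(i) *$A$ is word-positive.*

(ii) *Every global minimizer of every homogeneous problem of $\mathcal P(A)$ satisfies $[SC]$.*

(iii) *Every global minimizer of every problem of $\mathcal P(A)$ satisfies $[MC]$.*

(iv) *There is an integer $r$ such that every homogeneous problem of $\mathcal P(A)$ has a certificate of order $r$ in Lasserre's hierarchy* [12]. *That is,*
$$f-\min f=\sigma_0+\sum_i\sigma_i\,(1-x_i^2),$$
*where each term is a polynomial of degree at most $2r$, and $\sigma_0$ and the $\sigma_i$ with $i\in I$ are sums of squares.*

*Let $A$ be rational. If these statements hold, the problems of $\mathcal P(A)$ with rational data can be solved exactly in polynomial time. Otherwise it is coNP-complete to decide whether a given rational feasible point is a global minimizer. This holds both when all $s_k$ are continuous and when all are bivalent.*

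*Proof.* Put $H=\mathrm{Id}-T$. Since $T$ is symmetric and $\|T\|_\infty\le\frac12$, the matrix $H$ is positive definite and $\|H^{-1}\|_\infty\le2$. Hence $y(s)=H^{-1}(Bs+b)$ satisfies $\|y(s)\|_\infty\le\frac12$ for all $s\in[-1,1]^m$. Completing the square gives

$$
f(s,y)=\varphi(s)+\tfrac12(y-y(s))^TH(y-y(s)),\qquad \varphi(s)=-\tfrac12s^TGs-h^Ts+\text{const}, \tag{2}
$$

where $G=B^TH^{-1}B\succeq0$ and $h=c+B^TH^{-1}b$. The global minimizers are the points $(\bar s,y(\bar s))$ for which $\bar s$ minimizes $\varphi$. As $\varphi$ is concave, its minimum is attained on $\{-1,1\}^m$.

Identity (1) shows that (ii) implies (iv), with $r=1$. We now distinguish two cases.

**Case 1.** $A$ is word-positive. Expanding $H^{-1}=\sum_{L\ge0}T^L$, we obtain

$$
G=\sum_{L\ge0}\ \sum_{\omega\text{ of length }L}\big(e_1^T\omega(A)e_1\big)\,V^T\omega(W)V .
$$

So every entry of $G$ is nonnegative.

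For a homogeneous problem, $\varphi(s)-\varphi(1,\dots,1)=\frac12\sum_{k,l}G_{kl}(1-s_ks_l)$. A minimizer therefore has $\bar s_k\bar s_l=1$ whenever $G_{kl}>0$. It follows that $\partial f/\partial s_k=-\bar s_k\sum_lG_{kl}$ at $\bar x$, and that the $k$th row of $G$ vanishes if $|\bar s_k|<1$. Thus $\lambda_k=\sum_lG_{kl}\ge0$, while $\nabla_yf(\bar x)=0$. The Schur complement of $H$ in $\nabla^2f+\operatorname{diag}(\lambda)$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_m)-G$. Its quadratic form is $\sum_{k<l}G_{kl}(s_k-s_l)^2\ge0$. This proves (ii).

For a general problem, the restriction of $\varphi$ to $\{-1,1\}^m$ is, up to a constant, the cut function of a network with nonnegative capacities [16]. Rational problems are therefore solved by linear algebra and one minimum cut computation. The residual capacities of a maximum flow give numbers $\mu_{kl},\alpha_k,\beta_k\ge0$ with

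$$
\varphi(s)-\min\varphi=\sum_{k\ne l}\mu_{kl}(1+s_k)(1-s_l)+\sum_k\psi_k(s_k), \tag{3}
$$

$$
\psi_k(t)=\alpha_k(1+t)+\beta_k(1-t)+\tfrac12G_{kk}(1-t^2).
$$

Indeed, the two sides of (3) agree on $\{-1,1\}^m$ by the max-flow min-cut theorem. Their difference is affine in each variable, so they agree everywhere.

All terms on the right of (3) are nonnegative on the box, so all vanish at a minimizer $\bar s$. With these multipliers,

$$
\ell(s,y)=\min f+\tfrac12(y-y(s))^TH(y-y(s))+\sum_k\psi_k(s_k).
$$

The middle term is convex and has zero gradient at $\bar x$, so it suffices to check $[SC]$ for each $\psi_k$. If $|\bar s_k|<1$, then $\psi_k$ is identically zero. If $\bar s_k=1$, then $\alpha_k=0$. Hence $\lambda_k=\beta_k+G_{kk}\ge0$ and $\psi_k''+\lambda_k=\beta_k\ge0$. The case $\bar s_k=-1$ is symmetric. This proves (iii).

**Case 2.** $e_1^TA_1\cdots A_Le_1<0$ for some $A_1,\dots,A_L\in\{A,A^T\}$. Take nodes $0,\dots,L$ and a small rational $\eta>0$. Set $W_{j-1,j}=\eta$ if $A_j=A$, and $W_{j,j-1}=\eta$ otherwise. All other entries of $W$ are zero. The block $(0,L)$ of $H^{-1}$ is then

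$$\eta^LA_1\cdots A_L+O(\eta^{L+1}).$$

Fix $\eta$ so small that $\|T\|_\infty\le\frac12$ and the $(1,1)$ entry of this block is negative. Call that entry $-64\kappa$.

Given a graph on $\{1,\dots,m\}$ with edge set $E$, take a separate copy of this path for each edge $kl$. Attach its two ends to $s_k$ and $s_l$ by entries $\frac18$ of $V$, and let $b=0$. For $k\neq l$, we then have $G_{kl}=-\kappa$ if $kl\in E$, and $G_{kl}=0$ otherwise. Hence

$$
\varphi(s)=\kappa\sum_{kl\in E}s_ks_l-c^Ts-\tfrac12\sum_kG_{kk}s_k^2 . \tag{4}
$$

To refute (iii), take a triangle and $c=0$. Suppose that $[MC]$ holds at a global minimizer. Apply (1) to $\ell$ at $(s,y(s))$. The multipliers $\lambda_i$ of the variables $y$ vanish, because $\bar y$ is interior. We obtain

$$
\varphi(s)-\varphi(\bar s)\ge\sum_{k\ne l}\mu_{kl}(1+s_k)(1-s_l)+\tfrac12\sum_k\lambda_k(1-s_k^2)\qquad\text{for all }s\in\mathbb R^3 .
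$$

Take expectations over a centred Gaussian vector with variances $1$ and covariances $-\frac12$. The right side has nonnegative expectation. The left side has expectation $-\frac32\kappa+\kappa<0$, a contradiction.

To refute (iv), and with it (ii), take $c=0$ and the complete graph on an odd number $m\ge2r+1$ of vertices. Substitute $y=y(s)$ in the certificate and restrict $s$ to $\{-1,1\}^m$. Each coordinate of $y(s)$ has the form $a^Ts$ with $\|a\|_1\le1$. On $\{-1,1\}^m$ we have

$$
1-(a^Ts)^2=1-\|a\|_1^2+\sum_{k<l}|a_ka_l|\big(s_k-\operatorname{sign}(a_ka_l)s_l\big)^2 .
$$

So $\varphi-\min\varphi=\frac\kappa2\big((\sum_ks_k)^2-1\big)$ agrees on $\{-1,1\}^m$ with a sum of squares of polynomials of degree at most $r$. Laurent [13] proved that this is impossible when $m$ is odd and $r\le(m-1)/2$.

Finally, let a graph and an integer $K$ be given. Add a vertex $0$ adjacent to all the others, and let $E$ be the enlarged edge set. Put $z_k=(1+s_k)/2$. For a suitable $c$, function (4) agrees on the vertices of the cube, up to a constant, with

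$$
4\kappa\Big(\sum_{kl\in E}z_kz_l-\sum_{k\ne0}z_k-Kz_0\Big).
$$

For $z_0=1$, the least value of the bracket is $-K$, attained when all other $z_k$ vanish. For $z_0=0$, it is minus the stability number of the original graph. The first point, completed by $y(s)$, is thus a global minimizer exactly when the stability number is at most $K$. This proves coNP-hardness. Membership in coNP holds because a better point, if one exists, can be taken to be $(s,y(s))$ with $s$ a vertex of the cube. □

**Example 2.1.** Consider

$$
A=\frac13\begin{pmatrix}1&2&2\\2&1&-2\\-2&2&-1\end{pmatrix}.
$$

This is a rotation about $(1,1,0)^T$ through an angle $\theta$ with $\cos\theta=-\frac13$. Every word equals $A^j$ for some integer $j$, and $e_1^TA^je_1=\frac12(1+\cos j\theta)\ge0$. So $[MC]$ characterizes global optimality on $\mathcal P(A)$.

No change of basis makes $A$ nonnegative. Indeed, $2\cos\theta$ is not an algebraic integer, so $e^{i\theta}$ is not a root of unity, as the Perron–Frobenius theorem would require. If the first and third coordinates are interchanged, the $(1,1)$ entry becomes negative and verification becomes coNP-complete.

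**Remark 2.1.** The matrix $A$ is word-positive if and only if there is a convex cone $K$ with

$$
e_1\in K\subset\{x: x_1\ge0\},\qquad AK\subset K,\qquad A^TK\subset K. \tag{5}
$$

Sufficiency is immediate. For necessity, take the closed convex cone generated by the vectors $\omega(A)e_1$. When $d\le2$ this cone is generated by at most three vectors, so word-positivity is decidable by Tarski's procedure [19].

## 3. REGIONS OF EXACTNESS AND UNDECIDABILITY

We now determine how the equivalent statements of Theorem 2.1 can depend on parameters.

**Definition 3.1** (Effectively Closed Sets). A set $Z\subset[0,1]^p$ is *effectively closed* if $Z=[0,1]^p\setminus U$, where $U$ is the union of a recursively enumerable family of open balls with rational centres and radii.

A walk in a network can traverse an arc in either direction, so transposes cannot be excluded from the words. The next lemma shows that words in one matrix and its transpose can nevertheless simulate the ordinary products of any finite family.

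**Lemma 3.1.** *Let $M_0,\dots,M_k\in\mathbb R^{N\times N}$ have spectral norm at most $1$, and let $\xi,\zeta\in\mathbb R^N$ be unit vectors. There is a matrix $A$, whose entries are fixed integer affine functions of the entries of these data, that is word-positive if and only if*

$$
\zeta^TM_{j_1}\cdots M_{j_L}\,\xi\ge0\qquad\text{for all }L\ge0\text{ and all }j_1,\dots,j_L. \tag{6}
$$

*Proof.* **Step 1.** We make the transposes harmless. On $Y=\mathbb R\times\mathbb R^2\times\mathbb R^N$ define

$$
S=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad C_j=\operatorname{diag}(0,S,M_j),
$$

$$
e=(1;0,0;0),\qquad a=(0;1,0;\xi),\qquad a'=(0;0,1;\zeta).
$$

Let $\Pi$ be a product of matrices $C_j$ and $C_j^T$. Its last block has norm at most $1$. Its middle block is a nonnegative integer matrix whose diagonal entries are at least $1$. The $(2,1)$ entry of the middle block is at least $1$ if a transposed factor occurs, and is $0$ otherwise.

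Consequently $a^T\Pi a\ge0$ and $a'^T\Pi a'\ge0$ always, and $a'^T\Pi a\ge0$ whenever a transposed factor occurs. If none occurs, $a'^T\Pi a$ equals the left side of (6). Moreover $a^T\Pi a'=a'^T\Pi^Ta$. Under (6), all four quantities are therefore nonnegative.

List the matrices $C_0,\dots,C_k,\ ae^T,\ ea'^T$ as $R_1,\dots,R_{k+3}$. Suppose that (6) holds, and let $K$ be the convex cone generated by $e$ and all the vectors $\Pi a$, $\Pi a'$. The functionals $e^T$, $a^T$, $a'^T$ are nonnegative on $K$. Hence every $R_j$ and every $R_j^T$ maps $K$ into itself.

If (6) fails for $j_1,\dots,j_L$, then instead

$$
e^T(ea'^T)\,C_{j_1}\cdots C_{j_L}\,(ae^T)e<0. \tag{7}
$$

**Step 2.** We combine the $R_j$ into one matrix. Form a directed graph with a root $o$. For each $j=1,\dots,k+3$, add a vertex $z_j$ and two directed paths from $o$ to $z_j$, of lengths $2j-1$ and $2j$. All interior vertices of these paths are distinct.

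Let $A$ be a block matrix acting on one copy of $Y$ for each vertex. For an arc from $v$ to $v'$, the block $(v',v)$ is $R_j$ if the arc begins the shorter path to $z_j$, and is $\mathrm{Id}$ otherwise. All other blocks vanish. Order the coordinates so that $e_1$ is the vector $e$ placed at $o$.

If (6) holds, the product of the cones $K$ over all vertices satisfies (5). So $A$ is word-positive.

For the converse, place a vector $x\in Y$ at $o$ and apply $(A^T)^{2j}A^{2j-1}$. The result is a sum over the walks from $o$ that make $2j-1$ forward steps and then $2j$ backward steps. No arc enters $o$, so such a walk cannot return along the path on which it came. It must reach some $z_i$ after exactly $2j-1$ steps, which forces $i=j$. It must then return along the longer path. The result is therefore $R_jx$, placed at $o$. Replacing each factor $R_j$ in (7) by this word shows that $A$ is not word-positive when (6) fails. □

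**Theorem 3.1.** *A set $Z\subset[0,1]^p$ is effectively closed if and only if there are rational square matrices $A_0,\dots,A_p$ of a common order such that*

$$
Z=\{t\in[0,1]^p:\ A(t)=A_0+t_1A_1+\dots+t_pA_p\ \text{ satisfies (i)–(iv) of Theorem 2.1}\}.
$$

*Proof.* Suppose first that the matrices are given. For each word, $e_1^T\omega(A(t))e_1$ is a polynomial in $t$ with rational coefficients. By [19], one can enumerate the rational balls on which one of these polynomials is everywhere negative. Their union is the set where (i) fails. So $Z$ is effectively closed.

Conversely, let $Z=[0,1]^p\setminus U$ as in Definition 3.1. Write $\mathbb N=\{0,1,\dots\}$. Let a tuple $(a,a',q,r)\in\mathbb N^p\times\mathbb N^p\times\mathbb N\times\mathbb N$ describe the open ball with centre $(a-a')/(q+1)$ and radius $r/(q+1)$. The tuples describing balls of the given family form a recursively enumerable set.

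By the Davis–Putnam–Robinson–Matiyasevich theorem [15], every such set is the projection of the set of zeros, in nonnegative integers, of an integer polynomial. Let $P(\nu)$ be such a polynomial, where $\nu=(a,a',q,r,z)\in\mathbb N^k$. Define

$$
Q_t(\nu)=\|(q+1)t-a+a'\|^2-r^2+r^2P(\nu)^2 .
$$

If $P(\nu)\ne0$, then $P(\nu)^2\ge1$ and $Q_t(\nu)\ge0$. If $P(\nu)=0$, then $Q_t(\nu)<0$ exactly when $t$ lies in the corresponding ball. Hence, for $t\in[0,1]^p$,

$$
t\in Z\iff Q_t(\nu)\ge0\ \text{ for all }\nu\in\mathbb N^k . \tag{8}
$$

Put $t_0=1$ and write $Q_t=\sum_{i,j=0}^pt_it_jQ_{ij}$, where the $Q_{ij}$ are rational polynomials in $\nu$. Let $X$ be the space of polynomials in $\nu$ whose degree is at most the largest degree of the $Q_{ij}$, with its monomial basis. We define linear maps on $\mathbb R\times\mathbb R^{p+1}\times X$ by

$$
M_0(t)(\tau,w,F)=\Big(0,\ \tau\,(t_0,\dots,t_p),\ \sum_{i,j=0}^pt_iw_jQ_{ij}\Big),
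$$

$$
M_j(\tau,w,F)=\big(0,\ 0,\ F(\nu_1,\dots,\nu_j+1,\dots,\nu_k)\big),\qquad j=1,\dots,k.
$$

Let $\xi=(1,0,0)$, and let $\zeta$ be the coordinate vector that reads off $F(0)$. Then $M_0(t)^2\xi=(0,0,Q_t)$.

Consider the left side of (6). If the product first applies $M_0(t)$ twice and afterwards only $M_1,\dots,M_k$, its value is $Q_t(\nu)$, where $\nu_j$ counts the factors $M_j$. Every other product gives zero. By (8), condition (6) is equivalent to $t\in Z$.

Divide all the matrices by one large integer, so that their norms are at most $1$ throughout $[0,1]^p$. This changes no signs. Their entries are rational affine functions of $t$, so Lemma 3.1 supplies the required family $A(t)$. □

**Corollary 3.1** (Undecidability in a Fixed Dimension). *There are two fixed rational matrices $A_0,A_1$ such that no algorithm decides, given a rational $t\in[0,1]$, whether $[SC]$ is necessary for global optimality in all homogeneous problems of $\mathcal P(A_0+tA_1)$. The same holds for statements (iii) and (iv) of Theorem 2.1. If P ≠ NP, it also holds for the polynomial-time solvability of $\mathcal P(A_0+tA_1)$.*

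*Proof.* Take a recursively enumerable, undecidable set of positive integers. For each of its members $j$, include in $U$ the open interval with centre $1/j$ and radius $1/(j(j+1))$. This interval contains no other reciprocal of a positive integer. So $1/j\in Z$ exactly when $j$ is not a member. Apply Theorems 3.1 and 2.1. □

The set $Z$ in this proof has infinitely many connected components. Hence the word-positive matrices of that order do not form a semialgebraic set. This justifies the assertion about finite systems of inequalities made in Section 1.

**Corollary 3.2** (Noncomputable Thresholds). *Let $\theta\in(0,1)$ be the limit of a computable increasing sequence of rationals. There are rational matrices $A_0,A_1$ with the following property for rational $t\in[0,1]$. If $t\ge\theta$, then $[MC]$ characterizes global optimality on $\mathcal P(A_0+tA_1)$ and this class is solvable in polynomial time. If $t<\theta$, verifying global optimality is coNP-complete.*

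*Proof.* If $\theta_j$ is the sequence, take $U=\bigcup_j(-1,\theta_j)$. Then $Z=[\theta,1]$. □

For instance, $\theta$ may be the noncomputable number $\sum_j4^{-j}$, summed over the undecidable set used above.

**Corollary 3.3** (Exactness at Most Parameters but No Rational One). *For each rational $\varepsilon>0$ there are rational matrices $A_0,A_1$ such that $[MC]$ characterizes global optimality on $\mathcal P(A_0+tA_1)$ for a set of $t\in[0,1]$ of measure at least $1-\varepsilon$, while verification is coNP-complete for every rational $t\in[0,1]$.*

*Proof.* Enumerate the rationals, and let $U$ be the union over $j\ge1$ of the open intervals of length $\varepsilon2^{-j}$ centred at the $j$th rational. □

**Remark 3.1.** Some rational word-positive matrices admit no semialgebraic cone satisfying (5). Indeed, by [19], the existence of such a cone described by a bounded number of polynomials of bounded degree is decidable. If one always existed, we could search simultaneously for a cone and for a negative word. This would contradict Corollary 3.1.

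## 4. MINIMIZING UNDERESTIMATORS AND SCALAR VARIABLES

The classes above group their variables into vectors and keep the bounds on those vectors inactive. We now remove both features, at the price of a nonquadratic objective. In this section all bounds are $u_i=0$, $v_i=1$.

A *piecewise polynomial* is a function given by a finite expression in variables and rational constants, using addition, multiplication and $t_+=\max\{t,0\}$. A $C^2$ function is *submodular* on a box if its mixed second derivatives are nonpositive there.

For a function $g$ of $d$ scalar variables, let $\mathcal Q(g)$ consist of the problems $(MP)$ with

$$
f(x)=\sum_\alpha w_\alpha\,g(x_{\alpha_1},\dots,x_{\alpha_d})+c^Tx .
$$

Here each $\alpha$ is a tuple of distinct indices, the $w_\alpha$ are positive rationals, and $c$ is any rational vector. A *fully polynomial scheme* for $\mathcal Q(g)$ is an algorithm that returns a feasible $x$ with

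$$f(x)\le\min f+\varepsilon\Big(\sum_\alpha w_\alpha+\|c\|_1\Big)$$

in time polynomial in the input length and $1/\varepsilon$.

We use the following theorem of Conway [7]. There is a map $\gamma$ of the positive integers into themselves such that $a_N=\gamma(N)/N$ is periodic in $N$, and such that it is undecidable whether the orbit of a given $N_0$ contains $1$. Fix this map, and let $q$ be a period.

**Theorem 4.1.** *Fix $k\ge2$. From $N_0$ one can compute a piecewise polynomial $g$ of class $C^k$, in a number of variables independent of $N_0$, with the following properties.*

(a) *If the orbit of $N_0$ avoids $1$, then $\mathcal Q(g)$ has a fully polynomial scheme.*

(b) *If the orbit contains $1$, then it is NP-hard to compute optimal values in $\mathcal Q(g)$ within $1/5$. This holds even when $\sum_\alpha w_\alpha+\|c\|_1$ is polynomially bounded in the number of variables.*

*Consequently, unless P = NP, it is undecidable whether $\mathcal Q(g)$ has a fully polynomial scheme.*

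*Proof.* We construct a submodular function with narrow wells, which can hold variables only near codes of integers. We then add a nonnegative term that matters only near the code of the state $1$.

Put

$$
\xi(x)=\frac1x-10,\qquad \zeta(x)=\frac1{1-x}-10 .
$$

Choose a rational $\delta>0$ with $\delta(1+q+q\max_Na_N)\le\frac18$. Each rule below has an output $z$ and at most two inputs $x,y$. It also has a condition on the inputs, called its guard, and a centre $z^*$.

| Rule | Inputs | Guard | Centre |
|---|---|---|---|
| 1 | none | none | $\xi(z^*)=0$ |
| 2 | $x$ | $x>0$, $\xi(x)>-\delta$ | $\xi(z^*)=\xi(x)+1$ |
| 3 | none | none | $\zeta(z^*)=N_0$ |
| $4_r$, $2\le r\le q+1$ | $x,y$ | $x>0$, $\xi(x)>-\delta$, $y<1$, $\lvert\zeta(y)-q\xi(x)-r\rvert<\frac12$ | $\zeta(z^*)=a_r(q\xi(x)+r)$ |

Let $\rho=z^*$ for Rules 1 and 2, and $\rho=1-z^*$ for the others. Under the guard, $0<\rho\le\frac1{10}$. The *window* of a rule is the interval $|z-z^*|\le\delta\rho^4$.

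The windows of Rules 1 and 2 lie in $(0,\frac19)$, and the others lie in $(\frac89,1)$. On them we have, respectively,

$$
|\xi(z)-\xi(z^*)|\le2\delta\rho^2,\qquad |\zeta(z)-\zeta(z^*)|\le2\delta\rho^2 . \tag{9}
$$

Inputs that satisfy a guard obey $0<x<\frac19$ and $\frac89<y<1$.

After positive denominators are cleared, a guard becomes a system $Q_1>0,\dots,Q_l>0$ of polynomial inequalities in the inputs. Moreover, $\rho$ is a rational function of the inputs whose denominator $\Delta$ is positive under the guard. So $Q_0=\Delta^8\big(\delta^2\rho^8-(z-z^*)^2\big)$ is a polynomial. The *well* of the rule is the $C^k$ function

$$
-\prod_{j=0}^l(Q_j)_+^{k+1}.
$$

It vanishes unless the guard holds and $z$ is in the window. For fixed inputs satisfying the guard, its unique minimizer is $z=z^*$.

Let $M>0$ be a rational bound for the absolute values of the second partial derivatives of all wells on the unit cube. The *rule function* is the well minus $M(x^2+y^2+xy+xz+yz)$, where terms containing an absent input are omitted. It is submodular, and concave in each input separately. As a function of $z$, it differs from the well by an affine function.

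Finally, let

$$\beta(x)=C\Big(\big(x-\tfrac{19}{21}\big)\big(\tfrac{21}{23}-x\big)\Big)_+^{k+1},$$

with $C$ chosen so that $\beta(\frac{10}{11})=2$. Thus $\beta(x)>0$ exactly when $|\zeta(x)-1|<\frac12$. Define $g$ as the sum of all the rule functions and of $\beta(x)ss'$, with each summand on its own group of variables.

**Case 1.** The orbit of $N_0$ avoids $1$. Given a problem of $\mathcal Q(g)$, let $f_0$ be its objective with the terms $\beta(x)ss'$ deleted. Then $f_0$ is submodular and $f_0\le f$. Among the global minimizers of $f_0$ on the feasible set, choose $\hat x$ with $\sum_i\hat x_i$ maximal.

Every coordinate with $0<\hat x_i<1$ is the output of some rule term whose guard holds at $\hat x$ and whose window contains $\hat x_i$. Otherwise $f_0$ would be concave in $x_i$ near its interior minimizer $\hat x_i$. It would then be locally constant in $x_i$, and $\hat x_i$ could be increased. Choose one such rule term for each of these coordinates. Call the coordinate a *counter* if it is below $\frac19$, and a *state* otherwise. In the chosen terms, the inputs $x$ are counters and the inputs $y$ are states.

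Trace a counter backwards through Rule 2. By (9), $\xi$ strictly decreases at each step, so the chain is finite and ends at Rule 1. Write it in forward order as $z_0,\dots,z_m$. By induction, the centre for $z_j$ has $\rho\le1/(j+9)$, and

$$
|\xi(z_j)-j|\le2\delta\sum_{i=0}^j(i+9)^{-2}\le\delta .
$$

So the $\xi$-value of every counter is within $\delta$ of an integer $m\ge0$.

By (9) and the choice of $\delta$, the $\zeta$-value of every state is now within $\frac18$ of a positive integer, which we call its label. The label is $N_0$ for Rule 3. For Rule $4_r$ with a counter near $m$, it is $\gamma(qm+r)$. In the latter case the label $N$ of the input state satisfies

$$|N-(qm+r)|<\tfrac12+\tfrac18+q\delta<1 .$$

Hence $N=qm+r\ge2$, and the output has label $\gamma(N)$.

Suppose that some state has label $1$, and trace it backwards through its input states. The orbit of the label found after $j$ steps first reaches $1$ after exactly $j$ iterations. These labels are therefore distinct, and the chain ends at Rule 3. Then the orbit of $N_0$ contains $1$, contrary to assumption.

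Thus $\beta(\hat x_i)=0$ for every $i$, and $\min f=\min f_0=f(\hat x)$. In particular, $f_0$ is a minimizing underestimator of $f$ at every global minimizer.

To obtain the scheme, restrict each continuous variable to a grid on $[0,1]\setminus(\frac{19}{21},\frac{21}{23})$. Take its mesh to be $\varepsilon$ times a small constant depending only on $g$. Since $g$ is Lipschitz on the cube, rounding $\hat x$ to the grid costs at most $\varepsilon(\sum_\alpha w_\alpha+\|c\|_1)$. On the grid, $f=f_0$ is a submodular function on a product of chains of length $O(1/\varepsilon)$. Such a function can be minimized in time polynomial in the total length of the chains and the cost of an evaluation [2,18]. This proves (a).

**Case 2.** The orbit is $N_0,\dots,N_L=1$, with $N_j\ge2$ for $j<L$. Write $N_j=qm_j+r_j$ with $m_j\ge0$ and $2\le r_j\le q+1$ for $j<L$.

Introduce continuous variables $z$ with prescribed targets. First come counters whose targets have $\xi$-values $0,1,\dots,\max_jm_j$. Then come states whose targets have $\zeta$-values $N_0,\dots,N_L$. Each target is the centre of a rule whose inputs are earlier targets, and the guard of that rule holds. The last target is $\frac{10}{11}$.

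For the $l$th variable, let $F_l$ be the corresponding rule function, plus the linear term in that variable which cancels $-M(x+y)z$ at the target inputs. Minimizing $F_1,F_2,\dots$ lexicographically gives the target point and no other.

Let $O$ be the open set on which $\beta(z_{\rm last})>1$. There are positive rational weights such that every minimizer of the weighted sum $F$ of the $F_l$ lies in $O$. This follows by induction on the number of functions, over an arbitrary compact set. Indeed, suppose that $F'$ is a suitable combination of $F_2,F_3,\dots$ on $\operatorname{argmin}F_1$. As $\eta\downarrow0$, every cluster point of minimizers of $F_1+\eta F'$ minimizes $F'$ on $\operatorname{argmin}F_1$, and so lies in $O$. Hence a small $\eta$ will do.

After rescaling we may assume that $F\ge\min F+1$ outside $O$. For a graph with $n$ vertices and edge set $E$, consider

$$
nF(z)+\beta(z_{\rm last})\sum_{ij\in E}s_is_j-\sum_is_i . \tag{10}
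$$

For $z\in O$, the minimum over $s$ of the last two terms is minus the stability number of the graph, whether the $s_i$ are continuous or bivalent. For $z\notin O$, expression (10) is at least $n\min F$. So its minimum is $n\min F$ minus the stability number. Without the term $-\sum_is_i$, the minimum is $n\min F$.

Each summand of $g$ used here can be realized by a copy of $g$ whose other arguments are fresh variables. This adds the same constant to both optimal values. Their difference is the stability number, and the total size of the coefficients is $O(n^2)$. This proves (b).

If P ≠ NP, then (b) excludes a fully polynomial scheme. The last assertion now follows from Conway's theorem. □
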